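# Approximating Sparse Integer Programs Below the Factor k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pritchard and Chakrabarty gave a $k$-approximation for covering integer programs $\{\min cx : Ax\ge b,\ 0\le x\le d\}$ with at most $k$ nonzeroes per row. We lower this ratio on every instance. If each column has at most $\Delta$ nonzeroes, we obtain ratio $k-(k-1)(16\Delta)^{-1/(k-1)}$ deterministically, and ratio $k-(1-o(1))k\ln\ln\Delta/\ln\Delta$ with randomization. The first bound saves a constant fraction of $k$ whenever $\Delta=2^{O(k)}$. For fixed $k$, the saving in the second has the best possible order under the unique games conjecture. The main new ingredient is a strengthening of the knapsack-cover inequalities, under which a general row is, up to a constant, as easy to round as a set cover row. For packing programs with at most $k$ nonzeroes per column and $r$ per row, we obtain ratio $O(k\log(r\log k)/\log k)$, which is $o(k)$ when $r=k^{o(1)}$. We also show that the unmodified knapsack-cover LP has integrality gap at most $k$, answering a question of Pritchard and Chakrabarty.

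## 1 Introduction

When can a sparse integer program be approximated within a factor smaller than its sparsity? For set cover with $k$ variables per constraint, the ratio $k$ can always be improved, by an amount that depends on how often each variable occurs. We ask whether this survives arbitrary coefficients and multiplicity constraints, and whether something similar holds for packing.

We follow the terminology of Pritchard and Chakrabarty [PC]. Given nonnegative rational $A,b,c$ and integral (possibly infinite) $d\ge0$, a *covering integer program* (CIP) minimizes $c\cdot x$ over integral $x$ with $Ax\ge b$ and $0\le x\le d$. A *packing integer program* (PIP) maximizes $c\cdot x$ with $Ax\le b$ instead. The bounds $x\le d$ are the *multiplicity constraints*. A program is *$k$-RS* if no row of $A$ has more than $k$ nonzeroes, and *$k$-CS* if no column does. We write $a_i$ for row $i$ and $m$ for the number of rows, and we assume $k\ge2$. Randomized algorithms always return feasible solutions, and their ratios refer to the expected objective value.

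### 1.1 k-Row-Sparse Covering IPs

Let $\Delta\le m$ be the column sparsity. For set cover, Saket and Sviridenko [SS], improving on Krivelevich [Kr], obtained ratio $k-(k-1)\Delta^{-1/(k-1)}$. Halperin [Ha] used semidefinite programming to save $\Omega(\ln\ln\Delta/\ln\Delta)$ when $k$ is small.

General $k$-RS CIPs have a $k$-approximation by [PC, Theorem 1] and, independently, Koufogiannakis and Young [KY]. For 0-1 variables, Takazawa et al. [TMK] obtained $k-(k-1)/m$. In terms of $\Delta$ alone, Chekuri and Quanrud [CQ], improving on Chen et al. [CHS], obtained $\ln\Delta+\ln\ln\Delta+O(1)$. Our main result brings general CIPs down to the Saket–Sviridenko bound, with $16\Delta$ in place of $\Delta$.

**Theorem 1.** *CIPs that are $k$-RS and $\Delta$-CS, with multiplicity constraints, have a deterministic polynomial time algorithm with approximation ratio*
$$k-(k-1)(16\Delta)^{-1/(k-1)}.$$

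This ratio is smaller than both $k$ and $\ln\Delta+3.8$. When $k=\ln\Delta$, the earlier bounds for CIPs are all $(1-o(1))k$, while ours is $(1-1/e+o(1))k$. When $\Delta$ is much larger than $2^k$, the next result saves more.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is a $\Delta_0$ such that, for all $\Delta\ge\Delta_0$ and all $k\ge 2$, the same programs have a randomized polynomial time algorithm with approximation ratio*
$$k-(1-\gamma)\,k\,\frac{\ln\ln\Delta}{\ln\Delta}.$$

In both theorems $k$ and $\Delta$ may be part of the input. For $k=2$ we also obtain $2-\Omega(1/\sqrt{\log N})$ on inputs of length $N$ (Section 2.2).

Both algorithms scale a fractional solution, round it randomly, and repair the violated rows one at a time, as in [SS, CQ]. Residual demands, and the use of the ellipsoid method to enforce only the inequalities that the rounding needs, come from Carr et al. [CFLP]. Gaussian rounding for this purpose is due to Halperin [Ha].

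The new difficulty is a variable that supplies almost all of a row's demand. Knapsack-cover inequalities give it almost full credit, although it cannot satisfy the row alone. Our inequalities give it half credit, with one inequality for each possible size of the shortfall.

### 1.2 k-Column-Sparse Packing IPs

The ratio $2k^2+2$ of [PC, Theorem 2] was lowered to $ek+o(k)$ by Bansal et al. [BKNS], and to $2k+o(k)$ by Brubach et al. [BSSX]. Goemans and Pan [GP] obtain about $2.914$ for demand matching, a special case of $k=2$. Even $k$-set packing is hard to approximate within $(1/4-o(1))k$ [HM, HMW], so a sublinear ratio needs a further hypothesis. We show that a bound on the row lengths suffices.

**Theorem 3.** *For fixed $k,r\ge2$, PIPs that are $k$-CS and $r$-RS, with multiplicity constraints, have a randomized polynomial time algorithm with approximation ratio $O(k\log(r\log k)/\log k)$. The implied constant is absolute.*

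Here $\log$ is to base 2. The ratio is $o(k)$ for all $r=k^{o(1)}$. For comparison, treating the set packing case as independent set in a graph of degree $k(r-1)$ [Ha, BGG] gives $o(k)$ only when $r$ is at most polylogarithmic in $k$.

The proof combines known ideas. Obtaining independent sets in neighbourhoods from a strengthened LP is due to Bansal [Ba], and the ordering is that of Bar-Yehuda et al. [BHN]. The reweighting step is Johansson's [Jo] (see [BGG]), run sequentially in the manner of Martinsson [Ma] and Dhawan [Dh].

### 1.3 Other Work

Hardness results limit how far the covering theorem of [PC] can be improved. Under the unique games conjecture, a proof of which was recently announced [OA], ratio $k-\epsilon$ is impossible for fixed $\epsilon>0$ [KR]. So the saving must depend on a second parameter.

Under the same conjecture, for fixed $k$ the saving is $O(\ln\ln\Delta/\ln\Delta)$ [BK], so Theorem 2 has the right order. For $k=2$ its constant is optimal as well [AKS]. For set cover with small $k\ge3$, the bound stated in [Ha] has coefficient $k(k-1)$ where ours has $k$; we neither use that bound nor claim to improve it. For unrestricted $k$, ratio $\ln\Delta-O(\ln\ln\Delta)$ is NP-hard [Tr].

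### 1.4 Summary

The table compares the bounds for programs with general coefficients and multiplicity constraints. Theorem 1 improves the ratio $k$ for every CIP. Theorem 3 gives no improvement for PIPs with long rows.

| Program | Earlier ratio | This paper |
|---|---|---|
| Covering, $k$-RS, $\Delta$-CS | $\min\{k,\ \ln\Delta+\ln\ln\Delta+O(1)\}$ | $k-(k-1)(16\Delta)^{-1/(k-1)}$ |
| The same, $\Delta\to\infty$ | the same | $k-(1-o(1))k\ln\ln\Delta/\ln\Delta$ |
| Covering, $2$-RS | $2$ | $2-\Omega(1/\sqrt{\log N})$ |
| Packing, $k$-CS, $r$-RS | $2k+o(k)$ | $O(k\log(r\log k)/\log k)$ |

## 2 Ratio Below k for k-Row-Sparse CIPs

We assume that the program is feasible and, after scaling, that $b=\mathbf 1$ and $c$ is integral. We may take $d$ finite, since $x_j$ need never exceed $\max\{\lceil 1/A_{ij}\rceil : A_{ij}>0\}$. Let $S_i$ be the support of row $i$, padded to size exactly $k$ with new variables having $c_j=d_j=0$.

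Put $\eta=1/(1000k\Delta)$. Let $V_j$ be the set of values in the sequence
$$v_0=0,\qquad v_{t+1}=\min\{d_j,\lfloor(1+\eta)(v_t+1)\rfloor\}.$$
It has polynomial size. Rounding each coordinate of an optimal solution up to $V_j$ gives a feasible $x^\circ$ with $c\cdot x^\circ\le(1+\eta)\mathrm{OPT}$.

**Definition 4.** A *fractional solution* $\mu$ gives each variable $j$ a probability distribution on $V_j$. Writing $X_j$ for a sample from this distribution, the cost of $\mu$ is $C(\mu)=\sum_j c_j\,\mathbb E X_j$.

For each row $i$, compute a solution $x^{(i)}\le d$ that satisfies row $i$ and costs at most $1.01$ times the cheapest such solution. After binary splitting of the multiplicities this is a minimum knapsack problem, which has an FPTAS [KPP]. The point mass at $x^\circ$ satisfies
$$c\cdot x^{(i)}\le1.01\sum_{j\in S_i}c_j\,\mathbb EX_j\qquad\text{for all } i.\tag{1}$$

Fix a rational $\alpha\in(1,k)$. Given $U_j\in(0,1)$, we round variable $j$ to
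$$Y_j=\max\{v\in V_j:\ \alpha\Pr[X_j\ge v]\ge U_j\}.$$
Each $U_j$ will be uniform, so $\Pr[Y_j\ge v]=\min\{1,\alpha\Pr[X_j\ge v]\}$. The algorithm returns the coordinatewise maximum of $Y$ and of all $x^{(i)}$ for which $Y$ violates row $i$. This vector is feasible.

**Proposition 5.** *If (1) holds and $Y$ violates each row with probability at most $q$, then the expected cost of the output is at most $(\alpha+1.01\Delta q)\,C(\mu)$.*

*Proof.* Summing tail probabilities gives $\mathbb EY_j\le\alpha\,\mathbb EX_j$. Summing (1) over the rows gives $\sum_i c\cdot x^{(i)}\le1.01\Delta\, C(\mu)$. ∎

We next add inequalities that make $q$ small. The *base* of $\mu$ is the vector
$$\beta_j=\max\{v\in V_j:\Pr[X_j\ge v]\ge1/\alpha\}.$$
We always have $Y\ge\beta$. Call row $i$ *open* if $D_i=1-a_i\cdot\beta$ is positive; only open rows can be violated. For a given open row $i$ and $j\in S_i$, define
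$$z_j(v)=\min\{1,\ A_{ij}\max(v-\beta_j,0)/D_i\},\qquad Z_j=z_j(Y_j).$$
Every feasible $x$ has $\sum_{j\in S_i} z_j(x_j)\ge1$, and $Y$ violates the row exactly when $\sum_{j\in S_i} Z_j<1$.

For $v>\beta_j$ we have $\Pr[Y_j=v]=\alpha\Pr[X_j=v]$, and for $v\le\beta_j$ we have $z_j(v)=0$. Hence every function $f$ with $f(0)=0$ satisfies
$$\mathbb Ef(Z_j)=\alpha\,\mathbb Ef(z_j(X_j)).\tag{2}$$

**Definition 6.** A *cover function* is a map $f:[0,1]\to[0,1]$ with $f(0)=0$ such that $\sum_j t_j\ge1$ implies $\sum_j f(t_j)\ge1$, for every finite sequence $(t_j)$ in $[0,1]$.

The identity is a cover function, and it corresponds to the knapsack-cover inequality. We need two further kinds.

**Lemma 7.** *The following are cover functions, where $1/2<s<1$:*
$$f_*(t)=\begin{cases}0&t=0\\ 1/2&0<t<1\\ 1&t=1,\end{cases}\qquad\quad f_s(t)=\begin{cases}\frac12\min\{1,\frac{t}{1-s}\}&t\le s\\ 1&t>s.\end{cases}$$

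*Proof.* Let $\sum_jt_j\ge1$. Either some $t_j$ equals 1 or two of them are positive, which settles $f_*$.

For $f_s$, let $t_1$ be the largest term. If $t_1>s$, it contributes 1. If $1-s\le t_1\le s$, it contributes $1/2$; the other terms sum to at least $1-s$, so they contribute at least $1/2$. If $t_1<1-s$, the total is $\sum_jt_j/(2-2s)\ge1$. ∎

Call $\mu$ *good* if it satisfies (1) and, for every open row $i$,
$$\sum_{j\in S_i}\mathbb Ef(z_j(X_j))\ge1\tag{3}$$
whenever $f$ is the identity, $f_*$, or $f_s$ with $s\in T_i$. Here $T_i$ is the set of values $z_j(v)$, for $j\in S_i$ and $v\in V_j$, that lie in $(1/2,1)$.

**Lemma 8.** *A good $\mu$ with $C(\mu)\le c\cdot x^\circ$ can be found in polynomial time.*

*Proof.* For a fixed vector $\beta\in\prod_jV_j$, inequality (3) is linear in $\mu$, has polynomial encoding length, and holds for the point mass at $x^\circ$. Given a candidate point, we check that it is a fractional solution, compute its base, and check the polynomially many inequalities required for goodness. Thus we either accept it or find a violated inequality that is valid for $x^\circ$.

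For an integer $B$, run the ellipsoid method for rational polyhedra [GLS, Chapter 6] with this test and the constraint $C(\mu)\le B$. In polynomial time it either reaches an accepted point or finds the generated inequalities infeasible. The latter outcome proves $B<c\cdot x^\circ$. Binary search on $B$ finishes the proof. ∎

The key estimate is as follows. For a set cover row it holds with 1 in place of 15.

**Proposition 9.** *If $\mu$ is good and the $U_j$ are independent, then $Y$ violates each row with probability at most $15(1-\alpha/k)^k$. More precisely, each open row $i$ has an explicit function $\Psi_i(Y)\ge0$ with at most this expectation, such that $\Psi_i\ge1$ when the row is violated. It is a sum of polynomially many products of functions of single coordinates.*

We first derive the main theorem from it.

**Theorem 1.** *CIPs that are $k$-RS and $\Delta$-CS have a deterministic polynomial time algorithm with ratio $k-(k-1)(16\Delta)^{-1/(k-1)}$.*

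*Proof.* Let $\delta=(16\Delta)^{-1/(k-1)}$, so that $\delta\ge1/(16\Delta)$ and $\Delta\delta^k=\delta/16$. Choose a rational $\alpha$ with
$$k(1-\delta)\le\alpha\le k(1-\delta)+\frac1{1000\Delta}.$$
Then $\alpha<k$. Also $\alpha>1$, because $(1-1/k)^{k-1}>1/16\ge\delta^{k-1}$.

Take $\mu$ from Lemma 8. By Propositions 5 and 9, the expected cost is at most $C(\mu)$ times
$$\alpha+15.15\,\Delta\delta^k\ \le\ k-(k-1)\delta-\frac{0.85\,\delta}{16}+\frac1{1000\Delta}\ \le\ k-(k-1)\delta-\frac1{1000\Delta}.$$
Since $C(\mu)\le(1+\eta)\mathrm{OPT}$ and $k\eta=1/(1000\Delta)$, the ratio is at most $k-(k-1)\delta$.

The same calculation bounds the expectation of $c\cdot Y+\sum_{i\text{ open}}(c\cdot x^{(i)})\Psi_i(Y)$, which is at least the cost of the output. Its conditional expectations are computable in polynomial time. So we can fix the $Y_j$ one at a time without increasing it. ∎

*Proof of Proposition 9.* Fix an open row $i$; the indices $j,l$ range over $S_i$. For $s\in T_i$ put
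$$h_s(t)=f_s(t)+\tfrac12\,\mathbf 1[\,1/2<t\le s\,],$$
which takes values in $[0,1]$. Define
$$\Psi_i=4\prod_j(1-Z_j)\ +\ 2\sum_{s\in T_i}\sum_j\mathbf 1[Z_j=s]\prod_{l\ne j}\bigl(1-h_s(Z_l)\bigr).$$

Suppose $\sum_jZ_j<1$. If every $Z_j\le1/2$, the first term is at least 1, since $1-t\ge4^{-t}$ on $[0,1/2]$. Otherwise some $Z_j$ equals some $s\in T_i$, and the other $Z_l$ sum to less than $1-s$. Then $\sum_{l\ne j}h_s(Z_l)<1/2$, so $\prod_{l\ne j}(1-h_s(Z_l))>1/2$ and the second term is at least 1.

It remains to bound $\mathbb E\Psi_i$. By (2) and (3) for the identity, $\sum_j\mathbb EZ_j\ge\alpha$. Independence and the AM–GM inequality bound the expectation of the first term by $4(1-\alpha/k)^k$.

For the second term, let $Q(s)=\sum_j\Pr[1/2<Z_j\le s]$. By (2) and (3) for $f_s$,
$$0\le\sum_l\bigl(1-\mathbb Eh_s(Z_l)\bigr)\le k-\alpha-Q(s)/2.$$
In particular $Q(s)\le 2(k-\alpha)$. Dropping the nonnegative term $l=j$ and applying AM–GM gives
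$$\prod_{l\ne j}\bigl(1-\mathbb Eh_s(Z_l)\bigr)\le\varphi(Q(s)),\qquad\text{where }\ \varphi(u)=\Bigl(\frac{k-\alpha-u/2}{k-1}\Bigr)^{k-1}.$$
Now $\sum_j\Pr[Z_j=s]$ is the jump of $Q$ at $s$, and $\varphi$ decreases on $[0,2(k-\alpha)]$. So the expectation of the second term is at most
$$2\int_0^{2(k-\alpha)}\varphi(u)\,du=\frac{4(k-\alpha)^k}{k(k-1)^{k-1}}\le4e\,(1-\alpha/k)^k.$$
Finally, $4+4e<15$. ∎

### 2.1 Improvements for Large Δ

Proposition 5 does not require the $U_j$ to be independent. When $\alpha$ is close to $k$, a row is violated only if nearly all of its $U_j$ are close to 1. We use a semidefinite constraint to make this unlikely.

**Theorem 2.** *For $\Delta\ge\Delta_0(\gamma)$, CIPs that are $k$-RS and $\Delta$-CS have a randomized polynomial time algorithm with ratio $k-(1-\gamma)k\ln\ln\Delta/\ln\Delta$.*

*Proof.* If $k>\Delta$, Theorem 1 gives ratio at most $\ln\Delta+3.8\le k/2$ for large $\Delta$. So assume $k\le\Delta$. Below, $o(1)$ refers to $\Delta\to\infty$ and is uniform in $k$. Choose a rational
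$$\epsilon=(1-\gamma/2+o(1))\frac{\ln\ln\Delta}{\ln\Delta},$$
and set $\alpha=k(1-\epsilon)$ and $\tau=\epsilon^2/3$.

*The relaxation.* Extend $\mu$ by a symmetric matrix $M$ with entries in $[0,1]$, indexed by $0$ and the pairs $(j,v)$ with $v\in V_j$. We require
$$M_{00}=1,\qquad M_{0,(j,v)}=M_{(j,v),(j,v)}=\Pr[X_j>v].$$
The solution $x^\circ$ corresponds to $M=\xi\xi^{\mathsf T}$, where $\xi_0=1$ and $\xi_{(j,v)}=\mathbf 1[x^\circ_j>v]$.

Given the base $\beta$, abbreviate $(j,\beta_j)$ to $j$. Let $M'$ be the submatrix on these indices and $0$, and put $y_j=M_{0j}<1/\alpha$. For an open row $i$, the count $n_i=\sum_{j\in S_i}\xi_j$ lies in $[1,k]$, so $(n_i-1)^2\le(k-1)(n_i-1)$. Thus the following inequality is valid for $x^\circ$:
$$\sum_{j,l\in S_i}M_{jl}-2\sum_{j\in S_i}y_j+1\ \le\ (k-1)\Bigl(\sum_{j\in S_i}y_j-1\Bigr).\tag{4}$$

Add these conditions, together with $M'+\tau I\succeq0$, to the test in Lemma 8. If the last condition fails, Gaussian elimination finds $u$ with $\|u\|_\infty=1$ and $u^{\mathsf T}M'u<-\tau$. Rounding $u$ to inverse polynomial precision keeps this form negative. Then $u^{\mathsf T}M'u\ge0$ is a violated valid inequality of polynomial encoding length. Hence the proof of Lemma 8 yields a good $\mu$ of cost at most $c\cdot x^\circ$, together with an $M$ satisfying (4) and $M'+\tau I\succeq0$.

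*The rounding.* Sample a centred Gaussian vector $G$ with covariance $M'+\tau I$. The variable $G_j-G_0/k$ has variance $(1-2/k)y_j+1/k^2+\tau(1+1/k^2)$. Add to it an independent centred Gaussian of variance $(1-2/k)(1/\alpha-y_j)$, and call the result $W_j$. All the $W_j$ have the same variance
$$\sigma^2=\frac{1-2/k}{\alpha}+\frac1{k^2}+\tau\Bigl(1+\frac1{k^2}\Bigr)\ \ge\ \frac{k-1}{k^2}.$$
Put $g_j=W_j/\sigma$ and $U_j=\Phi(g_j)$, where $\Phi$ is the standard normal distribution function. Each $U_j$ is uniform. (As usual, sampling with polynomially many bits changes the expected cost negligibly.)

Fix an open row $i$; sums below are over $j\in S_i$. By (4) and $1-2/k\le k-1$,
$$\operatorname{Var}\sum_jW_j\le(k-1)\Bigl(\sum_jy_j-1\Bigr)+(k+1)\tau+(k-1)\sum_j\Bigl(\frac1\alpha-y_j\Bigr)\le(k-1)\Bigl(\frac{\epsilon}{1-\epsilon}+\epsilon^2\Bigr).$$
Therefore
$$\operatorname{Var}\sum_jg_j\le(1+o(1))\,k^2\epsilon.\tag{5}$$

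*The probability of a violation.* Let $\pi_j=\Pr[Z_j=1]$. By (2) and (3) for $f_*$, we have $k/2+\sum_j\pi_j/2\ge\alpha$, that is, $\sum_j\pi_j\ge k(1-2\epsilon)$. Moreover, $Z_j=1$ exactly when $U_j\le\pi_j$. If the row is violated then no $Z_j$ equals 1, so
$$\sum_j(1-U_j)<2\epsilon k.\tag{6}$$

Let $L=\ln(1/\epsilon)$ and define $t$ by $1-\Phi(t)=2\epsilon L$. Then $t=(1-o(1))\sqrt{2L}$. Under (6), all but at most $k/L$ indices have $g_j\ge t$, and fewer than $4\epsilon k$ have $g_j<0$.

Except with probability $k\Delta^{-3}\le\Delta^{-2}$, every $g_j$ in the row is at least $-\sqrt{6\ln\Delta}$. Outside this exceptional event, a violation forces
$$\sum_jg_j\ \ge\ k(1-1/L)\,t-4\epsilon k\sqrt{6\ln\Delta}\ =\ (1-o(1))\,k\sqrt{2L}.$$
By (5) and the Gaussian tail bound, this has probability at most $\exp(-(1-o(1))L/\epsilon)$. For large $\Delta$ that is at most $\Delta^{-1-\gamma/2}$, since $L/\epsilon=(1-o(1))\ln\Delta/(1-\gamma/2)$.

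Proposition 5 with $q=2\Delta^{-1-\gamma/2}$ now gives ratio at most $(1+\eta)\bigl(k(1-\epsilon)+3\Delta^{-\gamma/2}\bigr)$. For large $\Delta$ this is within the claimed bound. ∎

### 2.2 Improvements for k = 2

Karakostas [Ka] approximates vertex cover in $n$-vertex graphs within $2-\Omega(1/\sqrt{\log n})$. The bound extends to weighted graphs by the standard rounding of weights and cloning of vertices. It transfers to CIPs through threshold variables, as used by Hochbaum et al. [HMNT].

**Proposition 10.** *2-RS CIPs of input length $N$ can be approximated within $2-\Omega(1/\sqrt{\log N})$ in polynomial time.*

*Proof.* Build the sets $V_j$ with $\eta=1/N$. For each $v\in V_j\setminus\{d_j\}$, with successor $v^+$, create a vertex $(j,v)$ of weight $c_j(v^+-v)$. For each row with $S_i=\{j,l\}$ and each pair $(v,v')\in V_j\times V_l$ violating it, create the edge $\{(j,v),(l,v')\}$. By feasibility at least one of these two vertices exists. If only one does, it is forced into the cover.

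The set $\{(j,v):v<x^\circ_j\}$ is a cover of weight $c\cdot x^\circ$. Conversely, given a cover, let $x_j$ be the least $v$ with $(j,v)$ outside it, or $d_j$ if there is none. Then $c\cdot x$ is at most the weight of the cover. Also $x$ is feasible, since a violated row would give an uncovered edge. The graph has polynomial size, and the factor $1+\eta$ is absorbed in the bound. ∎

### 2.3 Integrality Gap Bounds

The knapsack-cover LP minimizes $c\cdot x$ subject to $0\le x\le d$ and
$$\sum_{j\notin F}\min\{A_{ij},D\}\,x_j\ge D$$
for every row $i$ and every subset $F$ of its support with $D=1-\sum_{j\in F}A_{ij}d_j>0$. Pritchard and Chakrabarty bound its integrality gap by $k+1$, and by $k$ after rewriting the rows. They ask whether the gap can exceed $k$ without rewriting [PC, Section 2.2]. It cannot.

**Proposition 11.** *For $k\ge2$, the knapsack-cover LP of a $k$-RS CIP has integrality gap at most $k$.*

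*Proof.* Let $x^*$ be feasible for the LP. Put $z=kx^*$ and draw a single uniform $U\in(0,1)$. Set
$$\hat x_j=\begin{cases}d_j&\text{if } z_j\ge d_j,\\ \lfloor z_j+U\rfloor&\text{if } 1\le z_j<d_j,\\ \mathbf 1[U<z_j]&\text{otherwise.}\end{cases}$$
Then $\hat x\le d$ and $\mathbb E\hat x\le kx^*$, so it suffices to show that $\hat x$ is always feasible.

Suppose $\hat x$ violates row $i$. Let $F$ consist of the $j$ in its support with $z_j\ge d_j$, so that $D>0$. For the other $j$ in the support put $p_j=\min\{1,A_{ij}/D\}$. Then $\sum p_jz_j\ge k$ and $\sum p_j\hat x_j<1$.

The numbers $t_j=p_j(z_j-\hat x_j)$ are each less than 1 and sum to more than $k-1$. Hence there are exactly $k$ of them, all are positive, and any two sum to more than 1.

Some $j$ has $z_j\ge1$; take any other index $l$. If $z_l\ge1$, then $1>p_j\hat x_j+p_l\hat x_l\ge p_j+p_l\ge t_j+t_l$, a contradiction. If $z_l<1$, then $t_l>0$ gives $\hat x_l=0$, so $t_l\le z_l\le U$. Since $t_j\le z_j-\hat x_j<1-U$, we again get $t_j+t_l<1$. ∎

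## 3 Column-Sparse Packing Integer Programs

In this section we prove Theorem 3. We round an LP so that no two chosen items conflict, and then show that a row rarely receives three items. Set
$$R=r\lceil\log k\rceil,\qquad H=\Bigl\lfloor\frac{\log k}{8\log(2R)}\Bigr\rfloor .$$
If $H=0$, the $O(k)$-approximation of [BKNS] proves the theorem. We assume $H\ge1$ and obtain ratio $100k/H$, which suffices.

Remove the variables that are forced to be zero, set aside those that occur in no row, and scale so that $b=\mathbf 1$. Lower each $d_j$ to the largest value that $x_j$ can take by itself, and let $P=\sum_jc_jd_j$. Each variable shares a row with at most $k(r-1)$ others. So greedy colouring splits the variables into $kr$ classes, each feasible at full multiplicity. The best class is a solution $x^0$ of profit at least $P/(kr)$.

An *item* is a pair $u=(j,2^t)$ with $t\ge0$ an integer and $2^t\le d_j$. It has profit $w_u=2^tc_j$, and size $2^tA_{ij}\le1$ in row $i$. The total profit of all items is at most $2P$. Two items are *adjacent* if they belong to the same variable, or if their sizes in some row sum to more than 1. Rounding the nonzero coordinates of an optimal solution down to powers of two gives an independent set of profit at least $\mathrm{OPT}/2$.

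We maximize $w\cdot y$ subject to the following condition: on each closed neighbourhood, $y$ is the marginal vector of a distribution on independent sets. A closed neighbourhood involves at most $kr$ variables, so this LP has polynomial size for fixed $k$ and $r$. Every clique has $y$-value at most 1.

Discard the items with $y_u<1/R$. Each variable then has at most $R$ items, and the remaining items satisfy
$$w\cdot y\ge\mathrm{OPT}/2-2P/R.\tag{7}$$

**Lemma 12.** *The items can be ordered in polynomial time so that the earlier neighbours of each item have $y$-value at most $3k$.*

*Proof.* Associate at most $k+1$ cliques with each item $u$: the items of its variable and, for each of its rows, the items of size above $1/2$ in that row. For every edge, one endpoint lies in a clique associated with the other.

Let $\Gamma(u)$ be the set of neighbours of $u$. For every nonempty set $S$ of items, it follows that
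$$\sum_{u\in S}y_u\,y(\Gamma(u)\cap S)\le2(k+1)\,y(S)\le3k\,y(S).$$
So some $u\in S$ has $y(\Gamma(u)\cap S)\le3k$. Place it last and recurse. ∎

Let $\theta=H/(6k)$. Give each item a weight $q_u=\theta y_u$ and a counter $h_u=0$. Process the items $v$ in order, as follows.

1. If $h_v\le H$, then $v$ *fires* with probability $q_v$. Otherwise it does not fire.
2. If $v$ fires, increase $h_u$ by one for each later neighbour $u$, and toss a fair coin.
   - On heads, *select* $v$ and set $q_u=0$ for each later neighbour $u$.
   - On tails, sample an independent set $I$ from the LP distribution at $v$. Multiply $q_u$ by $2\cdot\mathbf 1[u\in I]/y_u$ for each later neighbour $u$.

Whenever $h_v\le H$ we have $q_v\le p$, where $p=\theta(2R)^H\le1$. So the process is well defined. The selected items are pairwise nonadjacent.

**Lemma 13.** *Each item $u$ is selected with probability at least $\theta y_u/4$.*

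*Proof.* Given that an earlier neighbour fires, the factor applied to $q_u$ has mean 1. So $q_u$ is a martingale.

Let $v$ be an earlier neighbour of $u$. Up to the turn of $v$, the product $q_uq_v$ is a supermartingale. Indeed, a firing item adjacent to just one of them preserves its mean, and a firing item adjacent to both makes it zero.

Let $\bar q_u$ and $\bar h_u$ be the values at the turn of $u$. The two observations give
$$\mathbb E\bigl[\bar q_u\mathbf 1[v\text{ fires}]\bigr]\le\mathbb E[\,q_uq_v\text{ just before the turn of }v\,]\le\theta^2y_uy_v.$$
Summing over $v$ and using Lemma 12, we get $\mathbb E[\bar q_u\bar h_u]\le3k\theta^2y_u=H\theta y_u/2$. Hence $\mathbb E[\bar q_u\mathbf 1[\bar h_u>H]]\le\theta y_u/2$.

Since $\mathbb E\bar q_u=\theta y_u$, the item $u$ fires with probability at least $\theta y_u/2$. It is then selected with probability $1/2$. ∎

**Theorem 3.** *For fixed $k$ and $r$, PIPs that are $k$-CS and $r$-RS have a randomized polynomial time algorithm with ratio $O(k\log(r\log k)/\log k)$.*

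*Proof.* Delete every selected item that occurs in a row containing three or more selected items. Each row now holds at most two items, which are nonadjacent, and each variable has at most one item. So the survivors form a feasible solution $x^1$.

Whatever the history, an item is selected at its turn with probability at most $p$. Thus any three given items are all selected with probability at most $p^3$. A row contains at most $rR$ items. So the probability that $u$ is selected and then deleted is at most
$$\frac{k(rR)^2p^3}{2}=\frac{\theta}{8R}\cdot\frac{H^2r^2R^3(2R)^{3H}}{9k}\le\frac{\theta}{8R}\le\frac{\theta y_u}8 .$$
Here we used $Hr\le R$ and $R^5(2R)^{3H}\le(2R)^{8H}\le k$.

With Lemma 13, this gives $\mathbb E[c\cdot x^1]\ge\theta\,(w\cdot y)/8$. By (7),
$$\mathrm{OPT}\le2\,w\cdot y+\frac{4P}R\le\frac{96k}H\,\mathbb E[c\cdot x^1]+\frac{4k}H\,c\cdot x^0.$$
The better of $x^0$ and $x^1$ therefore has ratio at most $100k/H$. ∎

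## 4 Open Problems

Can the factor 16 in Theorem 1 be brought down to $1+\epsilon$? This would match the Saket–Sviridenko bound even for small $\Delta$. We would also like to derandomize Theorem 2.

For packing, the running time in Theorem 3 is polynomial only for fixed $k$ and $r$, and it would be interesting to remove this restriction. The best leading constant for $k$-CS PIPs with arbitrary profits and unrestricted rows is left open.
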